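\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Embedding $\ell_2^d$ into $\ell_1$ with Distortion $1+\epsilon$\\ Requires Dimension $\Omega(d/\epsilon^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random matrix embeds $\ell_2^d$ into $\ell_1^N$ with distortion $1+\epsilon$ and $N=O(d/\epsilon^2)$ \cite{flm,gordon}. The known lower bounds account for the factor $d$, or for the factor $1/\epsilon^2$, but not for their product. They leave room for a carefully designed embedding of much smaller dimension.

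We show that there is no such embedding: $N=\Omega(d/\epsilon^2)$ is necessary whenever $\epsilon\ge 1/\mathrm{poly}(d)$. Equivalently, approximating the Euclidean ball by a zonotope takes $\Theta(d/\epsilon^2)$ segments. The lower bound holds in $\ell_p$ for every $p$ that is not an even integer. For such $p>2$ we also show that some $d$-dimensional subspaces of $L_p$ need dimension $\tilde\Omega(d^{p/2}/\epsilon^2)$, which is optimal up to logarithmic factors. The proofs adapt the vector random features that Daniely \cite{daniely} used to analyze memorization by neural networks.
\end{abstract}

\tableofcontents

\section{Introduction}
How many coordinates are needed in order to represent a $d$-dimensional normed space, up to a factor of $1+\epsilon$, inside $\ell_p$? This is a basic question in the local theory of Banach spaces, and it also governs the size of sketches and coresets for $\ell_p$ regression. The best known case is Dvoretzky's theorem for $\ell_1$. Figiel, Lindenstrauss and Milman \cite{flm} proved that $\ell_2^d$ embeds into $\ell_1^N$ with $N$ proportional to $d$, and Gordon \cite{gordon} obtained $N=O(d/\epsilon^2)$.

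This is the right bound for a \emph{random} embedding (see \cite{pvz}). Much less is known about the \emph{best} embedding. Clearly $N\ge d$. Bourgain, Lindenstrauss and Milman \cite{blm} used spherical harmonics to prove that $N\ge c_d\,\epsilon^{-2(d-1)/(d+2)}$, and this exponent is correct when $d$ is fixed and $\epsilon\to0$ \cite{bl,matousek}. Their argument bounds the mean square error over the sphere. No argument of this kind can go beyond $1/\epsilon^2$, because $O(1/\epsilon^2)$ random coordinates already have root mean square error $\epsilon$. To our knowledge it has been open whether the two factors must multiply, even when $\epsilon$ is a small constant and $d\to\infty$.

We prove that they must. In the following summary $p\ge1$ is a constant that is not an even integer, and $\epsilon\ge d^{-c}$ for an arbitrary constant $c$. Some restriction on $\epsilon$ is needed, by the results for fixed $d$. The restriction on $p$ is needed as well, since for even $p$ there are isometric embeddings with $N\le d^p$.

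\paragraph*{Euclidean spaces}
Every embedding of $\ell_2^d$ into $\ell_p^N$ with distortion $1+\epsilon$ has $N=\Omega(d/\epsilon^2)$. For $1\le p<2$ this determines the optimal dimension up to a constant factor. For $p>2$, Paouris, Valettas and Zinn \cite{pvz} showed that a random embedding needs only $N=O(d/\epsilon^2+d^{p/2}/\epsilon)$. We match the first term, and we match the second up to an arbitrarily small power of $\epsilon$.

\paragraph*{Zonotopes and networks}
A zonotope is a Minkowski sum of segments. The problem of approximating the ball by a zonotope with few segments goes back to Betke and McMullen \cite{bm}. In our range of $\epsilon$ the answer is $\Theta(d/\epsilon^2)$. This is also the number of neurons that a depth two ReLU network, with no biases and non-negative output weights, needs in order to approximate the Euclidean norm.

\paragraph*{General subspaces}
Every $d$-dimensional subspace of $L_p$ embeds with $N=\tilde O(d^{\max(1,p/2)}/\epsilon^2)$ \cite{blm,talagrand,lt}. It is classical that $\Omega(d^{\max(1,p/2)})$ is necessary \cite{bennett}, and Li, Wang and Woodruff \cite{lww} showed that $\tilde\Omega(1/\epsilon^2)$ is necessary. We show that the product is necessary, so the upper bound is tight up to logarithmic factors for all $p$ as above. We recall a 2026 preprint of Y.~Li, which we could not consult, that announces $\tilde\Omega(d/\epsilon^2)$ for a worst case subspace, and we claim no priority for that statement. Our bound $\Omega(d/\epsilon^2)$ loses no logarithm and holds for Euclidean space itself, and for $p>2$ our worst case bound is larger by a factor of about $d^{p/2-1}$.

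\paragraph*{Technical Contribution}
Daniely \cite{daniely} considered random features of the form $\sigma'(\inner{\omega,\x})\x$, that is, a scalar gate times a vector, with $\omega$ Gaussian. He showed that when the second moments are spread evenly over all directions, one such feature does the work of $d$ scalar features. To memorize examples $(\x_i,y_i)$ he paired the features with the witness $\sum_i y_ih_k(\inner{\omega,\x_i})\x_i$, where $h_k$ is a Hermite polynomial of large constant degree.

We use the same gain of $d$ to prove lower bounds. The rows $\x_i$ of the embedding play the role of the examples, and $\omega$ becomes a part of the vector on which the embedding is tested. The test vector is Gaussian, and its covariance is a multiple of the identity, plus $\omega\omega^T$, plus a perturbation. The derivative of the error with respect to the perturbation is built from the features $\gamma(\inner{\omega,\x_i})\x_i\x_i^T$, for a certain gate $\gamma$. We take the perturbation from a Hermite witness, rescaled so that its second moments are spread evenly. This exposes an error of $\sqrt{d/N}$, where scalar features expose only $\sqrt{1/N}$.

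The main difficulty is to control the higher order terms, since nothing is assumed about the rows. We do so by showing that quadratic forms must concentrate over the rows of \emph{any} good embedding.

Two further ingredients are borrowed. Bounding a sum of even powers of inner products by its diagonal is the argument behind Welch's bound \cite{welch}. For general subspaces we follow the counting strategy of \cite{lww}, who also exploited the fact that $|t|^p$ is far from a polynomial, in a space of logarithmic dimension.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\inner{\cdot,\cdot}_F$ for the Frobenius norm and inner product. For a square matrix $A$ we let $q_A(\x)=\x^TA\x$. The uniform probability measure on $\sphere^{d-1}$ is denoted by $\pi$. Implicit constants may depend on the parameters that a statement fixes, such as $p$ and $c$, but not on $d$, $\epsilon$ or $N$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log d$.

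\subsection{Embeddings}
An \emph{$\epsilon$-embedding} of a normed space $X$ into $\ell_p^N$ is a linear map $B:X\to\reals^N$ such that
\[
\forall \w\in X,\quad (1-\epsilon)\|\w\|_X^p\le\|B\w\|_p^p\le(1+\epsilon)\|\w\|_X^p .
\]
Using $p$'th powers rather than norms changes $\epsilon$ only by a constant factor. Let $E_p(d,\epsilon)$ be the least $N$ for which $\ell_2^d$ has such an embedding. Let $N_p(d,\epsilon)$ be the least $N$ for which every subspace of $L_p$ of dimension at most $d$ has one. Since $\ell_2^d$ is isometric to a subspace of $L_p$, we have $N_p(d,\epsilon)\ge E_p(d,\epsilon)\ge d$ for $\epsilon<1$.

\subsection{Hermite polynomials and moments}
Let $h_0,h_1,\ldots$ be the orthonormal Hermite polynomials. For a standard Gaussian vector $\omega$ and unit vectors $\x,\y$,
\begin{equation}\label{eq:hermite}
\E\, h_j(\inner{\omega,\x})h_k(\inner{\omega,\y})=\delta_{jk}\inner{\x,\y}^k .
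\end{equation}
Gaussian hypercontractivity (see \cite{odonnell}) states that a polynomial $f(\omega)$ of degree at most $k$ satisfies $\|f\|_{L^J}\le (J-1)^{k/2}\|f\|_{L^2}$ for all $J\ge2$. It has the following consequence.

\begin{lemma}\label{lem:untruncate}
Fix $k$ and $J\ge2$. If $f$ is a polynomial of degree at most $k$ and $\E f^2\le1$, then $\E|f|^J=O\left(\E\min(1,|f|)^J\right)$.
\end{lemma}
\begin{proof}
Let $\theta=\|f\|_{L^2}\le 1$. We have $\E|f|^J=O(\theta^J)$ and $\E f^4=O(\theta^4)$. By the Paley--Zygmund inequality, $|f|\ge\theta/2$ with probability $\Omega(1)$. Hence $\E\min(1,|f|)^J=\Omega(\theta^J)$.
\end{proof}

We also need three standard estimates on the sphere. Fix $r>0$ and an even $J$. For a unit vector $\y$, a matrix $\Sigma\succeq0$, and a symmetric traceless matrix $A$,
\begin{equation}\label{eq:sphere}
\int|\inner{\x,\y}|^{r}d\pi=O(d^{-r/2}),\quad
\int q_\Sigma^r\,d\pi=O\left(\Big(\frac{\tr\Sigma}{d}\Big)^r\right),\quad
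\int q_A^J\,d\pi=O\left(\Big(\frac{\|A\|_F}{d}\Big)^J\right).
\end{equation}
The second follows from the first by diagonalizing $\Sigma$ and using the triangle inequality in $L^{\max(1,r)}$. For the third, the integral equals $\E q_A(\omega)^J/\E\|\omega\|^{2J}$, and we apply hypercontractivity with $\E q_A(\omega)^2=2\|A\|_F^2$.

\subsection{Finite differences}
Write $(r)_n=r(r-1)\cdots(r-n+1)$, and let $U_n$ be a sum of $n$ independent uniform variables in $[0,1]$. If $a>0$ and $a+nh>0$, then applying the fundamental theorem of calculus $n$ times gives
\begin{equation}\label{eq:diff}
\sum_{l=0}^n(-1)^{n-l}\binom nl(a+lh)^r=(r)_n\,h^n\,\E(a+hU_n)^{r-n}.
\end{equation}
We will use this with $r=p/2$. When $p$ is not an even integer, $(r)_n\ne0$ for all $n$.

\subsection{Contraction}
The next lemma combines symmetrization with the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt}, both applied with the convex function $t\mapsto t^2$.

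\begin{lemma}\label{lem:contraction}
Let $\bv_1,\ldots,\bv_M$ be independent random unit vectors, let $\psi_i:[-\delta,\delta]\to\reals$ be $\lambda_i$-Lipschitz, and let $\Psi(\bu)=\sum_i\psi_i(\inner{\bv_i,\bu})$. Then
\[
\E\sup_{\|\bu\|\le\delta}|\Psi(\bu)-\E\Psi(\bu)|^2\le16\,\delta^2\sum_i\lambda_i^2 .
\]
\end{lemma}

\section{Results}
Fix a number $p\ge1$ that is not an even integer, and a constant $c>0$. In all the results, $d\ge2$ and $d^{-c}\le\epsilon\le\frac12$.

\subsection{Euclidean spaces}

\begin{theorem}\label{thm:main}
$E_p(d,\epsilon)=\Omega\left(d/\epsilon^2\right)$.
\end{theorem}

For $1\le p<2$ it is known that $E_p(d,\epsilon)=O(d/\epsilon^2)$ \cite{gordon,pvz}. For these $p$ we therefore have $E_p(d,\epsilon)=\Theta(d/\epsilon^2)$.

The support function of a sum of $N$ segments has even part $\w\mapsto\|B\w\|_1$, for some matrix $B$ with $N$ rows. So does a non-negative combination of $N$ ReLU neurons. The case $p=1$ thus gives the following corollary. Both of its bounds are tight.

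\begin{corollary}
If a Minkowski sum of $N$ segments in $\reals^d$ lies between the centered balls of radii $1-\epsilon$ and $1+\epsilon$, then $N=\Omega(d/\epsilon^2)$. The same holds if a network $\x\mapsto\sum_{i=1}^Nu_i\max(0,\inner{\w_i,\x})$ with $u_i\ge0$ is within $\epsilon$ of $\|\x\|$ on the unit ball.
\end{corollary}

For $p>2$ there is a second obstruction.

\begin{theorem}\label{thm:large_p}
Assume that $p>2$ and fix $\alpha>0$. Then $E_p(d,\epsilon)=\Omega\left(d/\epsilon^2+d^{p/2}/\epsilon^{1-\alpha}\right)$.
\end{theorem}

The upper bound of \cite{pvz} is $O(d/\epsilon^2+d^{p/2}/\epsilon)$. In particular $E_p(d,\epsilon)=\Theta(d/\epsilon^2)$ for $p>2$ as well, provided that $\epsilon\le d^{1-p/2}$.

\subsection{General subspaces}

\begin{theorem}\label{thm:general}
Assume that $p>2$. Then $N_p(d,\epsilon)=\tilde\Omega\left(d^{p/2}/\epsilon^2\right)$.
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:general} match the upper bound $\tilde O(d^{\max(1,p/2)}/\epsilon^2)$ of \cite{talagrand} and \cite[Section 15.5]{lt}. Hence, for every $p\ge1$ that is not an even integer,
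\[
N_p(d,\epsilon)=\tilde\Theta\left(d^{\max(1,p/2)}/\epsilon^2\right).
\]

\subsection{Open Questions}
Our constants deteriorate as $c$ grows. We do not determine how $E_1(d,\epsilon)$ passes from $d/\epsilon^2$ to the rate for fixed $d$ when $\epsilon$ is super-polynomially small. We also do not know whether $\alpha$ can be taken to be $0$ in theorem \ref{thm:large_p}, or what the right logarithmic factors are for $N_p(d,\epsilon)$.

\section{Proofs}

\subsection{Reduction to quadratic forms}
In this section and the next two, we fix an $\epsilon$-embedding of $\ell_2^d$ into $\ell_p^N$ and let $r=p/2$. We may assume that its rows $\mathbf{b}_1,\ldots,\mathbf{b}_N$ are non-zero. Let $\mu$ be the measure that gives mass $\|\mathbf b_i\|^p\int|x_1|^pd\pi$ to the point $\mathbf b_i/\|\mathbf b_i\|$. It has at most $N$ atoms, and the embedding property says that
\[
\forall\w\in\reals^d,\quad\left|\int|\inner{\w,\x}|^p\,d(\mu-\pi)\right|\le\epsilon\int|\inner{\w,\x}|^p\,d\pi .
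\]
If $\w\sim\mathcal N(0,\Sigma)$ then $\E|\inner{\w,\x}|^p$ equals $q_\Sigma(\x)^r$ times a constant that depends only on $p$. Averaging over $\w$ and using \eqref{eq:sphere}, we get
\begin{equation}\label{eq:test}
\forall\,\Sigma\succeq0,\quad\left|\int q_\Sigma^r\,d(\mu-\pi)\right|\le\epsilon\int q_\Sigma^r\,d\pi=O\left(\epsilon\Big(\frac{\tr\Sigma}{d}\Big)^r\right).
\end{equation}
Taking $\Sigma=I$ shows that the total mass of $\mu$ is in $[1-\epsilon,1+\epsilon]$. We first deduce from \eqref{eq:test} that quadratic forms concentrate under $\mu$.

\begin{lemma}\label{lem:concentration}
Fix an even integer $J>r$. If $A$ is symmetric and traceless, and $A\succeq-I$, then
\[
\int\min\left(|q_A|^J,|q_A|^r\right)d(\mu+\pi)=O\left(\epsilon+\Big(\frac{\|A\|_F}{d}\Big)^J\right).
\]
\end{lemma}
\begin{proof}
Write $q=q_A$, so that $q\ge-1$ on the sphere. By \eqref{eq:diff},
\[
D:=\sum_{l=0}^J(-1)^{J-l}\binom Jl\Big(2+\frac lJq\Big)^r=(r)_J\Big(\frac qJ\Big)^J\,\E\Big(2+\frac{U_J}{J}q\Big)^{r-J}.
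\]
The matrices $2I+\frac lJA$ are positive definite and have trace $2d$. So \eqref{eq:test} gives $|\int D\,d(\mu-\pi)|=O(\epsilon)$. Since $J$ is even, $D$ does not change sign. Therefore
\[
\int|D|\,d\mu\le\int|D|\,d\pi+O(\epsilon).
\]
Next, $1\le2+\frac{U_J}Jq\le3\max(1,|q|)$, the exponent $r-J$ is negative, and $(r)_J\neq0$. Hence $|D|=O(|q|^J)$ and $|D|=\Omega\left(\min(|q|^J,|q|^r)\right)$. The last estimate in \eqref{eq:sphere} completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:large_p}, given theorem \ref{thm:main}]
We may assume that $d\ge3$. Fix an even $J>\max(r,2c,r/\alpha)$, and let $\y$ be an atom of $\mu$ of mass at least $\frac1{2N}$. The matrix $A=\epsilon^{1/J}(d\,\y\y^T-I)$ satisfies the assumptions of lemma \ref{lem:concentration}, and $(\|A\|_F/d)^J\le\epsilon$. Also, $q_A(\y)=\epsilon^{1/J}(d-1)\ge (d-1)/\sqrt d\ge1$. Thus $\frac1{2N}\epsilon^{r/J}(d-1)^r=O(\epsilon)$, which gives $N=\Omega(d^{p/2}/\epsilon^{1-\alpha})$.
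\end{proof}

\subsection{From embeddings to vector random features}
From now on we fix an even integer $J>\max(r,2c)$, so that $d^{-J/2}\le\epsilon$. We start by constructing the gate. Let $b=\lceil r\rceil$, and note that $b>r$. For $t\in\reals$ and $v>0$ define
\[
\Phi(t,v)=\sum_{l=0}^b(-1)^{b-l}\binom bl\left(t^2+(l+1)v\right)^r=(r)_b\,v^b\,\E\left(t^2+(1+U_b)v\right)^{r-b},
\]
where the equality is \eqref{eq:diff}. Uniformly in $t$ and in $v\ge1$ we have
\begin{equation}\label{eq:phi}
|\Phi(t,v)|=O(v^r)\qquad\text{and}\qquad|\partial_v^J\Phi(t,v)|=O(1).
\end{equation}
The first bound follows from the second expression for $\Phi$, and the second bound from the first expression. The gate is
\[
\gamma(t)=\partial_v\Phi(t,2).
\]
It is even and continuous. By the second expression, it tends to $0$ as $|t|\to\infty$, so it is bounded. Moreover $\Phi(0,v)=\Phi(0,1)v^r$ with $\Phi(0,1)\ne0$, so $\gamma(0)\ne0$. It follows that $\gamma$ is not a polynomial.

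The next lemma bounds the difference between the integrals of the feature $\gamma(\inner{\omega,\x})\x\x^T$ under $\mu$ and under $\pi$, in the direction of a matrix $Z$. The point is that $\|Z\|_F$ may be as large as $\sqrt d$ at no cost.

\begin{lemma}\label{lem:features}
Let $\omega\in\reals^d$, let $Z$ be a traceless $d\times d$ matrix, and set $\lambda=1+\|Z\|_F/\sqrt d$ and $\kappa=(1+\|\omega\|^2/d)^r$. Then
\begin{align}
\int\min(1,|q_Z|)^J\,d(\mu+\pi)&=O(\epsilon\lambda^J),\label{eq:feat1}\\
\left|\int\gamma(\inner{\omega,\x})\,q_Z(\x)\,d(\mu-\pi)\right|&=O\left(\epsilon\lambda\kappa+\int q_Z^J\,d(\mu+\pi)\right).\label{eq:feat2}
\end{align}
\end{lemma}
\begin{proof}
First let $A$ be symmetric and traceless, with $A\succeq-I$ and $\|A\|_F\le\sqrt d$. By lemma \ref{lem:concentration} and the choice of $J$,
\begin{equation}\label{eq:light_heavy}
\int_{|q_A|\le1}q_A^J\,d(\mu+\pi)+\int_{q_A>1}q_A^r\,d(\mu+\pi)=O(\epsilon).
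\end{equation}
For $s\in[0,1]$ let
\[
G(s)=\int\Phi\left(\inner{\omega,\x},2+sq_A(\x)\right)d(\mu-\pi).
\]
The integrand is a fixed linear combination of the functions $q_\Sigma^r$, for $\Sigma=\omega\omega^T+(l+1)(2I+sA)$ and $0\le l\le b$. These matrices are positive definite, with trace $\|\omega\|^2+O(d)$. By \eqref{eq:test}, $|G(s)|=O(\epsilon\kappa)$.

By \eqref{eq:phi} and \eqref{eq:light_heavy}, the set $\{q_A>1\}$ contributes $O(\epsilon)$ to $G(s)$. On its complement $\{|q_A|\le1\}$ we expand $\Phi$ in its second argument around $2$, up to order $J-1$. The remainder is $O(q_A^J)$, so it also contributes $O(\epsilon)$. We conclude that the polynomial
\[
s\mapsto\sum_{j=0}^{J-1}\frac{s^j}{j!}\int_{|q_A|\le1}\partial_v^j\Phi(\inner{\omega,\x},2)\,q_A(\x)^j\,d(\mu-\pi)
\]
is $O(\epsilon\kappa)$ on $[0,1]$. Its degree is bounded by a constant, so each of its coefficients is $O(\epsilon\kappa)$. In particular,
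\begin{equation}\label{eq:linear}
\left|\int_{|q_A|\le1}\gamma(\inner{\omega,\x})\,q_A(\x)\,d(\mu-\pi)\right|=O(\epsilon\kappa).
\end{equation}

Now let $M=(Z+Z^T)/(2\lambda)$. This matrix is symmetric and traceless, $\|M\|_F\le\sqrt d$, and $q_M=q_Z/\lambda$. Let $M_+$ and $M_-$ be its positive and negative parts. They have the same trace $\tau d$, where $0\le\tau\le\|M\|_F/\sqrt d\le1$. Hence both matrices $A_\pm=M_\pm-\tau I$ satisfy the assumptions made on $A$, and $M=A_+-A_-$. Since
\[
\min(1,|q_Z|)\le\lambda\left(\min(1,|q_{A_+}|)+\min(1,|q_{A_-}|)\right),
\]
equation \eqref{eq:feat1} follows from \eqref{eq:light_heavy}.

For \eqref{eq:feat2}, let $H=\{q_{A_+}>1\}\cup\{q_{A_-}>1\}$. By \eqref{eq:light_heavy}, $(\mu+\pi)(H)=O(\epsilon)$. The function
\[
q_{A_+}\mathbf 1_{\{|q_{A_+}|\le1\}}-q_{A_-}\mathbf 1_{\{|q_{A_-}|\le1\}}
\]
equals $q_M$ outside $H$. On $H$ it differs from $q_M$ by at most $|q_M|+2\le q_M^J+3$. As $\gamma$ is bounded, \eqref{eq:linear} gives
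\[
\left|\int\gamma(\inner{\omega,\x})\,q_M(\x)\,d(\mu-\pi)\right|=O\left(\epsilon\kappa+\int q_M^J\,d(\mu+\pi)\right).
\]
Multiplying by $\lambda\ge1$ gives \eqref{eq:feat2}.
\end{proof}

\subsection{The Hermite witness -- proof of theorem \ref{thm:main}}
Since $N\ge d$, we may assume that $\epsilon$ is smaller than a constant of our choice. As $\epsilon\ge d^{-c}$, we may then also assume that $d\ge20$.

Write $\gamma=\sum_j\gamma_jh_j$. Because $\gamma$ is even and is not a polynomial, we can fix an even $k\ge4c+2$ with $\gamma_k\ne0$. This $k$ depends only on $p$ and $c$. Let $P$ be the projection on the first $\lfloor d/2\rfloor$ coordinates, and let $Q=I-P$. For a measure $\nu$ on the sphere and a standard Gaussian $\omega\in\reals^d$, define the random matrix
\[
Y_\nu(\omega)=\int h_k(\inner{\omega,\x})\,(P\x)(Q\x)^T\,d\nu(\x).
\]
The matrix $Y_\mu$ is our analogue of the witness of \cite{daniely}. The projections serve to make it traceless, even after rescaling. Let
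\[
S=\E\,Y_\mu Y_\mu^T .
\]
Theorem \ref{thm:main} follows by comparing the next two lemmas.

\begin{lemma}\label{lem:upper}
$\tr S^{1/2}=O(\epsilon)$.
\end{lemma}
\begin{proof}
Let $Z=Z(\omega)=S^{-1/2}Y_\mu(\omega)$, where the inverse is taken on the range of $S$. As $S=PSP$, we have $Z=PZQ$, and so $\tr Z=0$. Also $\E ZZ^T\preceq I$. Consequently,
\begin{equation}\label{eq:bounded}
\E\|Z\|_F^2\le d\qquad\text{and}\qquad\forall\x\in\sphere^{d-1},\;\;\E\,q_Z(\x)^2\le\E\|Z^T\x\|^2\le1 .
\end{equation}
We apply lemma \ref{lem:features} to $\omega$ and $Z(\omega)$ and take expectations. The entries of $Z$ are polynomials of degree at most $k$ in $\omega$. So by \eqref{eq:bounded} and hypercontractivity, every fixed moment of $\lambda$ is $O(1)$. The same is true of $\kappa$. By \eqref{eq:bounded}, lemma \ref{lem:untruncate} applies to $q_Z(\x)$ for each $\x$. Together with \eqref{eq:feat1} this yields
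\[
\E\int q_Z^J\,d(\mu+\pi)=O\left(\E\int\min(1,|q_Z|)^J\,d(\mu+\pi)\right)=O(\epsilon).
\]
Hence, by \eqref{eq:feat2},
\begin{equation}\label{eq:correlation}
\left|\E\int\gamma(\inner{\omega,\x})\,q_Z(\x)\,d(\mu-\pi)\right|=O(\epsilon).
\end{equation}

It remains to compute this expectation. The entries of $Z$ are linear combinations of the functions $h_k(\inner{\omega,\y})$, where $\y$ ranges over the atoms of $\mu$. By \eqref{eq:hermite} we may therefore replace $\gamma$ with $\gamma_kh_k$. Since $q_Z(\x)=\inner{(P\x)(Q\x)^T,Z}_F$, the expectation in \eqref{eq:correlation} equals
\[
\gamma_k\left(\E\inner{Y_\mu,Z}_F-\E\inner{Y_\pi,Z}_F\right).
\]
The first term is $\E\inner{Y_\mu,Z}_F=\tr(S^{-1/2}S)=\tr S^{1/2}$. For the second, \eqref{eq:hermite} and \eqref{eq:sphere} give
\[
\E\|Y_\pi\|_F^2=\iint\inner{\x,\y}^k\inner{P\x,P\y}\inner{Q\x,Q\y}\,d\pi\,d\pi=O(d^{-k/2}).
\]
By Cauchy--Schwarz and \eqref{eq:bounded}, $|\E\inner{Y_\pi,Z}_F|=O(d^{1/2-k/4})=O(d^{-c})=O(\epsilon)$.
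\end{proof}

\begin{lemma}\label{lem:lower}
$\tr S^{1/2}=\Omega\big(\sqrt{d/N}\big)$.
\end{lemma}
\begin{proof}
View $S$ as an operator on the range of $P$. Let $P'$ be the projection on the span of the $\lfloor d/4\rfloor$ eigenvectors with the smallest eigenvalues. By \eqref{eq:hermite},
\[
\tr(P'S)=\iint\inner{P'\x,P'\y}\inner{Q\x,Q\y}\inner{\x,\y}^k\,d\mu\,d\mu=\left\|\int P'\x\otimes Q\x\otimes\x^{\otimes k}\,d\mu\right\|^2 .
\]
Apply $P'$ to one of the last $k$ tensor factors and $Q$ to another. This cannot increase the norm, so
\begin{equation}\label{eq:diagonal}
\tr(P'S)\ge\iint\inner{P'\x,P'\y}^2\inner{Q\x,Q\y}^2\inner{\x,\y}^{k-2}\,d\mu\,d\mu\ge\sum_{\x}\mu(\{\x\})^2\,\|P'\x\|^4\|Q\x\|^4 .
\end{equation}
The sum is over the atoms of $\mu$. The last inequality holds because $k$ is even, which makes the integrand non-negative.

Let $R$ be either $P'$ or $Q$. Then $\tr R\ge d/5$. The matrix $A=R-\frac{\tr R}dI$ satisfies the assumptions of lemma \ref{lem:concentration}, with $\|A\|_F\le\sqrt d$. If $\|R\x\|^2<\frac1{10}$ then $|q_A(\x)|>\frac1{10}$, so such points have $\mu$-mass $O(\epsilon)$. As $\epsilon$ is small, the atoms with $\|P'\x\|^2\ge\frac1{10}$ and $\|Q\x\|^2\ge\frac1{10}$ have total mass at least $\frac12$. There are at most $N$ of them. By \eqref{eq:diagonal} and Cauchy--Schwarz, $\tr(P'S)=\Omega(1/N)$.

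Thus one of the $\lfloor d/4\rfloor$ smallest eigenvalues is $\Omega\left(\frac1{Nd}\right)$. The other $\lfloor d/2\rfloor-\lfloor d/4\rfloor\ge d/5$ eigenvalues are at least as large. Therefore $\tr S^{1/2}=\Omega\big(d/\sqrt{Nd}\big)$.
\end{proof}

\subsection{General subspaces -- proof of theorem \ref{thm:general}}
Let $p>2$, and assume without loss of generality that $d$ is large. Put $L=\log d$ and $\delta=L^{-3p}$. If $\epsilon>\delta^2$, the claim follows from theorem \ref{thm:large_p}. So we assume that $\epsilon\le\delta^2$. We will construct matrices with $\tilde\Omega(d^{p/2}/\epsilon^2)$ rows, in which each row stores $\tilde\Omega(d)$ bits, and show that an $\epsilon$-embedding of the column space determines most of these bits.

Let $m=\lfloor\delta^4/\epsilon^2\rfloor$, so that $1\le m\le d^{2c}$. Choose unit vectors $\w_1,\ldots,\w_m\in\reals^s$, with $s=O(L)$, such that $|\inner{\w_i,\w_j}|\le\frac12$ for $i\ne j$. For a large constant $C_0$ let
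\[
n=\left\lfloor\frac d{s+1}\right\rfloor,\qquad\eta=C_0\sqrt{\frac Ln}\le1,\qquad K=\left\lfloor\frac{\delta^2}{\eta^{p}}\right\rfloor .
\]
Then $K=\tilde\Omega(d^{p/2})$ and $K\le d^{p/2}$. Choose unit vectors $\y_1,\ldots,\y_K\in\reals^n$ such that $|\inner{\y_i,\y_l}|\le\eta$ for $i\ne l$. In both cases random vectors will do.

An \emph{instance} is an array $V=(\bv_{ij})_{i\in[K],j\in[m]}$ of vectors in $\{\pm n^{-1/2}\}^n$. Let $A_V$ be the matrix with the $Km$ rows $(\y_i\otimes\w_j,\bv_{ij})$. It has $n(s+1)\le d$ columns. Let $\sigma(t)=|t|^p$. For $l\in[K]$, $\omega\in\reals^s$ and $\bu\in\reals^n$ with $\|\bu\|\le\delta$, define
\begin{align*}
F_V(l,\omega,\bu)&=\|A_V(\y_l\otimes\omega,\bu)\|_p^p=\sum_{i,j}\sigma\left(\inner{\y_i,\y_l}\inner{\w_j,\omega}+\inner{\bv_{ij},\bu}\right),\\
g_V(l,\omega)&=\sum_j\sigma'(\inner{\w_j,\omega})\,\bv_{lj}.
\end{align*}
Below, $l$ is uniform in $[K]$, $\omega$ is a standard Gaussian, and $T=1+\|\omega\|$. For every fixed $a>0$ we have $\E T^a=O(L^{a/2})$. The first lemma shows that the vector features $g_V$ determine $V$. The second shows that they can be read from $F_V$.

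\begin{lemma}\label{lem:determine}
For any two instances $V$ and $V'$,
\[
\E_{l,\omega}\|g_V-g_{V'}\|^2=\Omega\Big(\frac{L^{-2p}}K\sum_{i,j}\|\bv_{ij}-\bv'_{ij}\|^2\Big).
\]
\end{lemma}
\begin{proof}
Write $\sigma'=\sum_ka_kh_k$. For odd $k$ and a standard Gaussian $X$,
\[
a_k=\E|X|^p\cdot\frac{p(p-2)\cdots(p-k+1)}{\sqrt{k!}} .
\]
These coefficients do not vanish, and $|a_{k+2}/a_k|=1-\frac{p+1/2}k+O(k^{-2})$. Hence $|a_k|=\Theta(k^{-p/2-1/4})$. Take the least odd $k$ with $2^k\ge2m$. Then $k=O(L)$ and $a_k^2=\Omega(L^{-2p})$.

By \eqref{eq:hermite}, the Gram matrix of the functions $\sigma'(\inner{\w_j,\cdot})$ dominates $a_k^2\left(\inner{\w_i,\w_j}^k\right)_{i,j}$ in the positive semi-definite order. By diagonal dominance, the latter dominates $\frac12a_k^2I$. Apply this to each coordinate of $g_V-g_{V'}$ and average over $l$.
\end{proof}

\begin{lemma}\label{lem:read}
There is a function $\bar F(l,\omega,\bu)$, which does not depend on $V$, such that at least half of the instances satisfy $F_V=O(mT^p)$ for all $l,\omega,\bu$, as well as
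\[
\E_{l,\omega}\sup_{\|\bu\|\le\delta}\left|F_V(l,\omega,\bu)-\bar F(l,\omega,\bu)-\inner{g_V(l,\omega),\bu}\right|^2=O\left(L^{2p}\delta^4m\right).
\]
\end{lemma}
\begin{proof}
Let $V$ be uniformly random. Fix $l$ and $\omega$, let $t_j=\inner{\w_j,\omega}$, and let $[\xi]_\eta$ be the point of $[-\eta,\eta]$ closest to $\xi$. For $|\xi|\le\delta$ define
\[
\psi_{lj}(\xi)=\sigma(t_j+\xi)-\sigma'(t_j)\xi,\qquad\psi_{ij}(\xi)=\sigma\left(\inner{\y_i,\y_l}t_j+[\xi]_\eta\right)\quad\text{for }i\ne l .
\]
The functions of the first kind are $O(\delta T^{p-2})$-Lipschitz. Those of the second kind are $O((\eta T)^{p-1})$-Lipschitz. Let $\Psi_V=\sum_{i,j}\psi_{ij}(\inner{\bv_{ij},\bu})$ and $\bar F=\E_V\Psi_V$. Since $K\eta^{2p-2}\le\delta^2$, lemma \ref{lem:contraction} gives
\[
\E_V\sup_{\|\bu\|\le\delta}|\Psi_V-\bar F|^2=O\left(\delta^2T^{2p-2}\left(m\delta^2+Km\eta^{2p-2}\right)\right)=O\left(T^{2p-2}\delta^4m\right).
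\]
By Markov's inequality, at least $\frac34$ of the instances satisfy
\begin{equation}\label{eq:fluctuation}
\E_{l,\omega}\sup_{\|\bu\|\le\delta}|\Psi_V-\bar F|^2=O\left(L^{p-1}\delta^4m\right).
\end{equation}

We next remove the truncation. Consider a matrix whose rows are at most $n$ fixed members of $V$. By Hoeffding's bound and a $\frac14$-net, its spectral norm exceeds $\eta\sqrt n=C_0\sqrt L$ with probability at most $2\cdot9^{2n}e^{-C_0^2nL/8}$. There are $e^{O(nL)}$ such matrices. So for large $C_0$, in at least $\frac34$ of the instances all of them have norm at most $\eta\sqrt n$.

Fix such an instance and $\|\bu\|\le\delta$. Let $\xi_{ij}=\inner{\bv_{ij},\bu}$ and $H=\{(i,j):|\xi_{ij}|>\eta\}$. Then $|H|<n$, as otherwise $n$ members of $H$ would violate the norm bound. Hence $\sum_H\xi_{ij}^2\le C_0^2L\delta^2$. Only the terms in $H$ are affected by the truncation, and therefore
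\begin{equation}\label{eq:truncation}
\left|F_V-\Psi_V-\inner{g_V,\bu}\right|\le\sum_Hp\left(\eta T+|\xi_{ij}|\right)^{p-1}|\xi_{ij}|\le p(2T)^{p-1}\sum_H|\xi_{ij}|^p=O\left(T^{p-1}L\delta^2\right).
\end{equation}
Equations \eqref{eq:fluctuation} and \eqref{eq:truncation} give the second claim. For the first claim, the terms of $F_V$ with $i=l$ sum to at most $mT^p$. After truncation, the other terms sum to at most $Km(\eta T)^p\le mT^p$. By \eqref{eq:truncation}, the truncation changes the sum by $O(T^p)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:general}]
Let $N=N_p(d,\epsilon)$. We may assume that $N\le d^{p/2}/\epsilon^2$. For each instance there is a matrix $B_V$ with $N$ rows such that $\left|\|B_V\z\|_p^p-\|A_V\z\|_p^p\right|\le\epsilon\|A_V\z\|_p^p$ for all $\z$. Testing on the standard basis shows that the entries of $B_V$ are at most $(2Km)^{1/p}=d^{O(1)}$ in absolute value. Round them to multiples of $d^{-C_1}$. For a large enough constant $C_1$, this changes $\|B_V\z\|_p^p$ by at most $\epsilon\|\z\|^p$. The number of possible rounded matrices is $2^{O(NdL)}$.

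Suppose that $V$ and $V'$ satisfy the conclusion of lemma \ref{lem:read} and have the same rounded matrix. Since $\|(\y_l\otimes\omega,\bu)\|\le T$ and $\epsilon\sqrt m\le\delta^2$, for all $l,\omega,\bu$ we have
\[
|F_V-F_{V'}|=O(\epsilon mT^p)=O\left(\delta^2\sqrt m\,T^p\right).
\]
For each $l$ and $\omega$, take $\bu$ of norm $\delta$ in the direction of $g_V-g_{V'}$. Lemma \ref{lem:read} then gives
\[
\delta^2\,\E_{l,\omega}\|g_V-g_{V'}\|^2=O\left(L^{2p}\delta^4m\right).
\]
By lemma \ref{lem:determine},
\[
\frac1{Km}\sum_{i,j}\|\bv_{ij}-\bv'_{ij}\|^2=O\left(L^{4p}\delta^2\right)=o(1).
\]
That is, $V$ and $V'$ differ in an $o(1)$ fraction of their $Kmn$ signs. So each rounded matrix arises from at most $2^{Kmn/2}$ of the instances given by lemma \ref{lem:read}. There are at least $2^{Kmn-1}$ such instances. It follows that $NdL=\Omega(Kmn)$, and hence $N=\Omega(Km/L^2)=\tilde\Omega(d^{p/2}/\epsilon^2)$.
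\end{proof}

\end{document}
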